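\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}

\title{Priors that are consistent for every linear inverse problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

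\begin{document}

\begin{abstract}
We determine when one prior can serve all linear inverse problems with
Gaussian white noise. Let $S$ be a Banach space of true solutions, densely
embedded in a Hilbert space. A prior whose posterior is consistent on $S$ for
every injective linear operator exists if and only if $S$ lies in the
Cameron--Martin space of a Gaussian measure. For Sobolev and H\"older spaces in
dimension $d$ this means smoothness greater than $d/2$. Below the threshold,
every prior of full support fails for a generic truth and a generic rotation of
any given compact injective operator, however mildly ill posed. If the prior
may depend on the noise level, the exact condition is that $S$ be compactly
embedded.

For Gaussian and Besov priors we identify exactly the true solutions that are
recovered under every injective operator. We also treat local averages,
deconvolution on the line and semilinear operators.
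\end{abstract}

\maketitle

\section{Introduction}

Let $\cH_1$ and $\cH_2$ be real, separable, infinite dimensional Hilbert
spaces, and let $G:\cH_1\to\cH_2$ be bounded, linear and injective. We wish to
recover $u$ from
\begin{equation}\label{eq:model}
 y=G(u)+\frac1{\sqrt n}\,\eta ,
\end{equation}
where $\eta$ is white noise on $\cH_2$. The Bayesian solution is the posterior
obtained from a prior on $\cH_1$. It is called consistent if, for data
generated by a true solution $u_0$, it concentrates at $u_0$ as $n\to\infty$.

The prior is meant to describe the unknown, while $G$ describes the instrument.
One would therefore like to choose the prior once, from what is known about
$u_0$, and use it with any instrument that determines $u_0$. Most convergence
theorems do not allow this, since they tie the prior to $G$ through a common
eigenbasis or through norm inequalities. Madhuresh \cite{Mad} weakens these
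ties. The introduction of that paper also remarks that Gaussian priors are
consistent for all injective linear $G$, although no proof could be found in
the literature. Its last section considers priors with fixed eigenvalues and
varying eigenbasis, and argues that the rate can then be arbitrarily slow.

We shall see that the remark is correct exactly when $u_0$ belongs to the
Cameron--Martin space of the prior. This raises the question that we are
mainly concerned with. \emph{For which spaces $S$ of true solutions is there a
prior, of any kind, that is consistent on $S$ for every injective $G$?}

It is natural to expect that compactness of the embedding $S\subset\cH_1$
suffices. Each ball of $S$ is then served by a compactly supported prior, and
an unknown radius is usually handled by a hyperprior. This expectation is
wrong. The exact conditions on $S$ are as follows.
\begin{center}
\begin{tabular}{l|c|c}
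 & all linear $G$ & all semilinear $G$\\ \hline
one prior $\mu$ & contained in a Cameron--Martin space & impossible\\
priors $\mu_n$ depending on $n$ & compactly embedded & compactly embedded
\end{tabular}
\end{center}
Thus no hierarchical, sparse or heavy tailed prior can serve a space that no
Gaussian prior serves. For $H^\gamma(\mathbb T^d)$ with $0<\gamma\le d/2$,
letting the prior depend on $n$ achieves something that no hyperprior can.

Section~\ref{sec:setup} contains the definitions and a discussion of earlier
work. The general theorems are stated and proved in Section~\ref{sec:main}.
Section~\ref{sec:examples} treats particular priors and operators. Three
auxiliary lemmas are proved in the appendix.

\section{Consistency and universal priors}\label{sec:setup}

\subsection{Basic setup}

A prior is any Borel probability measure on $\cH_1$. We write $\mu$ for a prior
that does not depend on $n$, and $\mu_n$ for one that may. Fix an orthonormal
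basis $\{\varphi_k\}$ of $\cH_1$, and let $P_m$ be the orthogonal projection
onto the span of its first $m$ elements.

Let $\nu$ be a prior and $F$ a Borel map from $\cH_1$ to a separable Hilbert
space carrying a white noise $\eta$. Put
\[
 L_F(u)=\exp\Big(\eta(F(u))-\tfrac12\|F(u)\|^2\Big),\qquad
 \nu^F(du)=\frac{L_F(u)\,\nu(du)}{\int L_F\,d\nu},\qquad
 \Lambda(\nu,F)=\E\,\nu^F ,
\]
using a jointly measurable version of $\eta$. The denominator is almost surely
positive and finite, because $L_F>0$ and $\E L_F(u)=1$. When the true solution
in \eqref{eq:model} is $u_0$, the Cameron--Martin formula shows that the
posterior is $\mu_n^F$ with $F=\sqrt n\,(G-G(u_0))$. This holds for nonlinear
$G$ too. We denote the expected posterior by
\[
 \Lambda_n(G,u_0)=\Lambda\big(\mu_n,\sqrt n\,(G-G(u_0))\big).
\]

\subsection{Definition of universal priors}

\begin{definition}
The priors are \emph{consistent} at $(G,u_0)$ if
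$\Lambda_n(G,u_0)\{u:\|u-u_0\|>\eps\}\to0$ for every $\eps>0$. A
\emph{cylinder} is a set $\{u:P_mu\in D\}$ with $D$ nonempty and open in
$P_m\cH_1$. The posterior \emph{wanders} at $(G,u_0)$ if
\[
 \limsup_{n\to\infty}\Lambda_n(G,u_0)(B)=1\qquad\text{for every cylinder }B .
\]
\end{definition}

A wandering posterior does not recover even the first coefficient of $u_0$.
Along suitable subsequences, that coefficient concentrates at every real
number.

\begin{definition}
A \emph{smoothness class} is a Banach space $S$ that is continuously and
densely embedded in $\cH_1$. A prior, or a sequence of priors, is
\emph{universal} on $S$ if it is consistent at $(G,u_0)$ for every bounded
injective linear $G$ and every $u_0\in S$.
\end{definition}

For a positive trace class operator $C$, the Cameron--Martin space of $N(0,C)$
is $\ran C^{1/2}$. By the Riesz theorem,
\begin{equation}\label{eq:range}
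 h\in\ran C^{1/2}\iff
 \ip gh^2\le c\,\ip{Cg}g\ \text{ for some $c$ and all }g\in\cH_1 .
\end{equation}
We write $\cU$ for the group of orthogonal operators on $\cH_1$, with the
strong operator topology. A property is \emph{generic} if it holds on a dense
$G_\delta$ set. Throughout, $G_0:\cH_1\to\cH_2$ is an arbitrary compact
injective operator. Its rotations $G_0U$, $U\in\cU$, all have the same singular
values, and these may tend to zero as slowly as we like.

\subsection{Contribution and relation to previous work}

For Gaussian priors that are diagonal in the singular basis of $G$, sharp rates
are given in \cite{KVZ}, and hierarchical versions are studied in \cite{KSVZ}.
The diagonal assumption is replaced in \cite{ALS,Mat,GVY} by inequalities
linking $G$ to the prior, in \cite{Ray,Mad} by bounds for $G^{-1}$ on finite
dimensional subspaces, and in \cite{KS} by a modulus of continuity. Several of
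these results cover rough true solutions, but they use quantitative information
on $G$ to do so. For Gaussian priors and true solutions in the Cameron--Martin
space, consistency reduces to a computation with Tikhonov regularization
(compare \cite{FS}). We do not regard that case as new.

Besov priors were introduced in \cite{LSS}, and their rates in direct problems
were found in \cite{ADH}. For general forward maps the usual device is to
shrink the prior with $n$, so that the posterior stays in a compact set. This
is done in \cite{MNP} for Gaussian priors and in \cite{AW} for Laplace priors.
The sufficiency half of Theorem~\ref{thm:noise} uses the same device.

The negative results closest to ours are those of Freedman \cite{Fre} and
Seidman \cite{Sei}. Freedman showed that, in sampling from a countable set, the
posterior wanders for a generic pair of prior and truth. Consistent priors
nevertheless exist in his model, whereas we must exclude every prior. We take
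the use of Baire category from him. Seidman showed that least squares
projection can diverge in an ill posed problem, because a small component of
the truth outside the trial space is mistaken for a large one inside it.
Lemma~\ref{lem:decoy} produces this effect for posteriors. The trace class
operator that we attach to a prior is the one familiar from Sazonov's theorem
\cite{Saz}.

To our knowledge, the following results are new.
\begin{itemize}
\item[1)] \textbf{Theorem~\ref{thm:fixed}:} A universal prior on $S$ exists if
and only if $S$ lies in a Cameron--Martin space. Otherwise the posterior of
every prior of full support wanders generically.
\item[2)] \textbf{Theorem~\ref{thm:noise}:} A universal sequence of priors
exists if and only if $S$ is compactly embedded.
\item[3)] \textbf{Theorem~\ref{thm:besov}:} For Gaussian and Besov priors, we
find all true solutions that are recovered under every injective operator. The
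main step is a posterior moment bound, uniform in $G$ and $n$, which needs no
rescaling of the prior.
\item[4)] \textbf{Subsections~\ref{sec:averages} and \ref{sec:deconv}:} The
obstructions already occur for local averages and for convolutions.
\item[5)] \textbf{Subsection~\ref{sec:semilinear}:} If arbitrarily small
nonlinearities are allowed, no fixed prior serves any smoothness class.
\end{itemize}
The operator that defeats a prior depends on that prior, and we impose no link
condition on it. Our results therefore do not conflict with the positive
results above.

\section{Lemmas and existence theorems}\label{sec:main}

\subsection{Three lemmas on posteriors}

The first lemma says that the expected posterior depends continuously on the
inner products of the values of $F$.

\begin{lemma}\label{lem:cont}
Suppose that $\|F_j(u)\|\to\|F(u)\|$ for $\nu$-a.e.\ $u$, and that
$\ip{F_j(u)}{F_j(v)}\to\ip{F(u)}{F(v)}$ for $\nu\otimes\nu$-a.e.\ $(u,v)$. Then
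$\Lambda(\nu,F_j)(B)\to\Lambda(\nu,F)(B)$ for every Borel set $B$.
\end{lemma}

The second is the standard testing argument of \cite{Sch,GGV}.

\begin{lemma}\label{lem:test}
Let $\Lambda_n=\Lambda(\mu_n,\sqrt nF)$. Suppose that $\eps_n\to0$,
$n\eps_n^2\to\infty$ and $\mu_n\{\|F\|\le\eps_n\}\ge e^{-n\eps_n^2}$ for large
$n$. Then:
\begin{itemize}
\item[(a)] $\Lambda_n(B)\to0$ if $\mu_n(B)\le e^{-3n\eps_n^2}$ for large $n$;
\item[(b)] $\Lambda_n\{|\ip Fw|>\delta\}\to0$ for every vector $w$ and every
$\delta>0$;
\item[(c)] if $F$ is continuous and vanishes only at $u_0$, and
$\{\Lambda_n\}$ is tight, then $\Lambda_n\to\delta_{u_0}$ weakly.
\end{itemize}
For a fixed prior, such $\eps_n$ exist whenever $\mu\{\|F\|<\eps\}>0$ for all
$\eps>0$.
\end{lemma}

The third concerns two groups of measurements, one much more precise than the
other. Let $\mu$ be a prior, and let $A$ be a continuous map from $\cH_1$ onto
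a finite dimensional subspace $E\subset\cH_2$. We call $z\in E$
\emph{regular for $A$, with limit $\nu$}, if $\mu^{\sqrt n(A-z)}$ converges
weakly, in probability, to the nonrandom probability measure $\nu$.

\begin{lemma}\label{lem:two}
\textup{(a)} If $\mu$ has full support and the open set $B$ meets
$A^{-1}(z_*)$, then every neighbourhood of $z_*$ contains a regular point whose
limit satisfies $\nu(B)>0$.

\textup{(b)} Let $z$ be regular with limit $\nu$, and let $F$ be continuous
with values in a finite dimensional subspace of $E^\perp$. Then, for every open
set $B$,
\[
 \liminf_{n\to\infty}\Lambda\big(\mu,\sqrt n(A-z)+F\big)(B)
 \ge\Lambda(\nu,F)(B).
\]
\end{lemma}

\subsection{Rotations of a compact operator}\label{sec:rot}

Let $\cB$ be the set of operators on $\cH_1$ of norm at most one, with the weak
operator topology. It is compact and metrizable, and it induces the strong
topology on $\cU$. Moreover $\cU$ is a dense $G_\delta$ in $\cB$ (see
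\cite{Eis}). Indeed, $P_NTP_N$ is a corner of an orthogonal $2N\times2N$
matrix, which gives density. Also, $T\in\cB$ is orthogonal exactly when the
open conditions $\|T\varphi_k\|>1-1/j$ and $\|T^*\varphi_k\|>1-1/j$ hold for
all $j,k$.

If $(T_j,v_j)\to(T,u_0)$ in $\cB\times S$, then $T_j(u-v_j)\to T(u-u_0)$ weakly
for every $u$. The compact operator $G_0$ turns this into norm convergence. By
Lemma~\ref{lem:cont}, the sets
\begin{equation}\label{eq:O}
 \cO(B,k)=\big\{(T,u_0):\ \Lambda_n(G_0T,u_0)(B)>1-1/k
 \text{ for some }n\ge k\big\}
\end{equation}
are therefore open in $\cB\times S$. Baire's theorem gives two criteria.
\begin{itemize}
\item If $\cO(B,k)$ is dense for all cylinders $B$ and all $k$, then the
posterior wanders at $(G_0U,u_0)$ for generic $(U,u_0)\in\cU\times S$. Here
countably many cylinders suffice.
\item If $\cO(\{\|u\|>k\},k)$ is dense for all $k$, then consistency fails for
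generic $(U,u_0)$.
\end{itemize}
The same holds in $\cB$ alone when $u_0$ is fixed.

We shall start our constructions from the following operators. Given
$b\in P_m\cH_1$, every nonempty open subset of $\cB$ contains an operator of
norm less than one of the form
\begin{equation}\label{eq:T0}
 T_0u=T'\big(P_Nu-R^{-1}\ip u{\varphi_{N+1}}\,b\big),\qquad
 N\ge m,\quad T'\text{ invertible on }P_N\cH_1 .
\end{equation}
To see this, choose $T'P_N$ in the open set with $\|T'\|<1$, and take $R$
large. The kernel of $T_0$ is the closed span of
\begin{equation}\label{eq:f}
 f=b+R\varphi_{N+1}\quad\text{and}\quad\varphi_k,\ k>N+1 .
\end{equation}

The next lemma is the source of inconsistency. Its hypothesis says that the
limit $\nu$ is nearly certain, and wrong, about the values of some linear
functionals. A further linear measurement of $u_0$ can then be made to look
like a measurement of any point in the support of $\nu$.

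\begin{lemma}\label{lem:decoy}
Let $\mu$ be a prior, $T_0$ an operator of finite rank, and $A=G_0T_0$. Suppose
that $Au_0$ is regular for $A$ with limit $\nu$, and that there are
$g_j\in\cH_1$ with
\begin{equation}\label{eq:wrong}
 \ip{g_j}{u-u_0}\longrightarrow1\qquad\text{in $\nu$-probability}.
\end{equation}
Let $B$ be a cylinder with $\nu(B)>0$, and let $\eps>0$. Then there is a
bounded operator $T_1$ of finite rank such that
\[
 \liminf_{n\to\infty}\Lambda_n\big(G_0(T_0+n^{-1/2}T_1),u_0\big)(B)>1-\eps .
\]
\end{lemma}

\begin{proof}
Write $B=\{P_mu\in D\}$ and take $a\in B$ in the support of $\nu$. Since
$\ran G_0$ is infinite dimensional, there is a linear isometry $J$ from
$P_m\cH_1$ into $\ran G_0\cap(\ran A)^\perp$. By Lemma~\ref{lem:test}(b), the
map $F(u)=MJP_m(u-a)$ satisfies $\Lambda(\nu,F)(B)>1-\eps$ for some large $M$.

Passing to a subsequence, assume that \eqref{eq:wrong} holds almost everywhere.
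Define linear operators
\[
 K_jv=MJ\big(P_mv-\ip{g_j}v\,P_m(a-u_0)\big).
\]
Then $K_j(u-u_0)\to F(u)$ for $\nu$-a.e.\ $u$. By Lemma~\ref{lem:cont} we can
fix $j$ with $\Lambda(\nu,K_j(\cdot-u_0))(B)>1-\eps$. Put $T_1=G_0^{-1}K_j$,
which is bounded because $K_j$ has finite rank. Then
\[
 \sqrt n\,G_0(T_0+n^{-1/2}T_1)(u-u_0)=\sqrt n\,(Au-Au_0)+K_j(u-u_0),
\]
and Lemma~\ref{lem:two}(b) applies.
\end{proof}

\subsection{Priors independent of the noise level}

\begin{theorem}\label{thm:fixed}
For a smoothness class $S$ the following are equivalent.
\begin{itemize}
\item[(i)] Some prior $\mu$ is universal on $S$.
\item[(ii)] Some prior $\mu$ is consistent at $(G_0U,u_0)$ for all $U\in\cU$
and $u_0\in S$.
\item[(iii)] $S\subset\ran C^{1/2}$ for some positive trace class operator $C$.
\end{itemize}
If \textup{(iii)} holds, then $N(0,C)$ is universal on $S$. If it fails, then
for every prior of full support the posterior wanders at $(G_0U,u_0)$ for
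generic $(U,u_0)\in\cU\times S$.
\end{theorem}

\begin{proof}
\textbf{Sufficiency.} Under (iii), $C$ is injective because $S$ is dense. So
$N(0,C)$ is universal on $S$ by the case $p=2$ of Theorem~\ref{thm:besov}(a),
applied in the eigenbasis of $C$. Clearly (i) implies (ii).

\textbf{Necessity.} The posterior is absolutely continuous with respect to the
prior. A prior satisfying (ii) therefore has $S$ in its support, and so has
full support. Hence it remains to prove the last assertion.

Assume that (iii) fails and that $\mu$ has full support. Fix a cylinder
$B=\{P_mu\in D\}$, an integer $k$, and nonempty open sets $\cV\subset\cB$ and
$W\subset S$. We show that $\cO(B,k)$ meets $\cV\times W$.

Take $u_*\in W$ and $b\in P_m\cH_1$ with $P_mu_*+b\in D$. Choose $T_0\in\cV$ as
in \eqref{eq:T0} and put $A=G_0T_0$. The point $u_*+f$ lies in $B$ and in
$A^{-1}(Au_*)$. Since $S$ is dense, $A$ maps $S$ onto the finite dimensional
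space $\ran A$, and $A(W)$ is a neighbourhood of $Au_*$ there.
Lemma~\ref{lem:two}(a) gives $\bar u\in W$ such that $A\bar u$ is regular, with
a limit $\nu$ satisfying $\nu(B)>0$.

Define a positive operator $C$, of trace at most one, by
\[
 \ip{Cg}g=\int\frac{\ip g{u-\bar u}^2}{1+\|u-\bar u\|^2}\,\nu(du).
\]
Write $S=(S\cap\ker A)+V$ with $V$ finite dimensional, and let $P_V$ be the
orthogonal projection onto $V$. If $S\cap\ker A$ were contained in
$\ran C^{1/2}$, then \eqref{eq:range} would give $S\subset\ran(C+P_V)^{1/2}$,
contrary to our assumption. So there is $h\in S\cap\ker A$ outside
$\ran C^{1/2}$. After scaling $h$, we have $u_0:=\bar u+h\in W$.

By \eqref{eq:range} there are $g_j$ with $\ip{g_j}h=-1$ and
$\ip{Cg_j}{g_j}\to0$. The second property gives $\ip{g_j}{u-\bar u}\to0$ in
$\nu$-probability, and then the first gives \eqref{eq:wrong}. Since
$Au_0=A\bar u$, moving from $\bar u$ to $u_0$ has not changed $\nu$. Apply
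Lemma~\ref{lem:decoy} with $\eps=1/k$. As $\|T_0\|<1$, the operator
$T_0+n^{-1/2}T_1$ belongs to $\cV$ for large $n$, and together with $u_0$ it
gives a point of $\cO(B,k)$.
\end{proof}

\begin{remark}
Countable intersections of dense $G_\delta$ sets are dense. So when (iii)
fails, one pair $(G_0U,u_0)$ defeats any given countable list of priors of full
support.
\end{remark}

\subsection{Priors depending on the noise level}

\begin{theorem}\label{thm:noise}
For a smoothness class $S$ the following are equivalent.
\begin{itemize}
\item[(i)] Some sequence $\{\mu_n\}$ is consistent at $(G,u_0)$ for every
injective locally Lipschitz map $G$, linear or not, and every $u_0\in S$.
\item[(ii)] Some sequence $\{\mu_n\}$ is universal on $S$.
\item[(iii)] Some sequence $\{\mu_n\}$ is consistent at $(G_0T,u_0)$ for every
bounded invertible $T$ and every $u_0\in S$.
\item[(iv)] The embedding $S\subset\cH_1$ is compact.
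\end{itemize}
\end{theorem}

\begin{proof}
Clearly (i) implies (ii), and (ii) implies (iii).

\textbf{(iv) implies (i).} Let $K$ be the closure in $\cH_1$ of the unit ball
of $S$. Let $\nu_1$ be a prior with support $K$, and $\nu_R$ its image under
$u\mapsto Ru$. By compactness, the balls of a given radius centred in $K$ have
$\nu_1$-measure bounded below. So we can choose $\delta_n\to0$, with
$n\delta_n^2\to\infty$, such that each ball of radius $\delta_n$ centred in $K$
has measure at least $\theta_n=e^{-n\delta_n^2}$. Put
\[
 \mu_n=(1-\theta_n)\sum_{R=1}^\infty\theta_n^{R-1}\nu_R .
\]
If $u_0\in R_0K$, then
$\mu_n\{\|u-u_0\|\le R_0\delta_n\}\ge(1-\theta_n)\theta_n^{R_0}$. Hence
Lemma~\ref{lem:test} applies to $F=G-G(u_0)$ with $\eps_n=c\delta_n$, for a
large constant $c$. For an integer $R\ge3c^2$ we have
$\mu_n(\cH_1\setminus RK)\le\theta_n^R\le e^{-3n\eps_n^2}$. Part (a) of the
lemma gives tightness, and part (c) gives consistency.

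\textbf{(iii) implies (iv).} Suppose that $\{\mu_n\}$ satisfies (iii) and that
the embedding is not compact. It suffices to show that $\cO(\{\|u\|>k\},k)$
meets every product $\cV\times W$ of nonempty open sets, since this contradicts
(iii).

Take $u_*\in W$. A small ball of $S$ contains a sequence that is separated and
weakly convergent in $\cH_1$. Its successive differences $h_j$ satisfy
\[
 u_*+h_j\in W,\qquad h_j\to0\text{ weakly in }\cH_1,\qquad\inf_j\|h_j\|>0 .
\]
Choose $T_0\in\cV$ of finite rank with $\|T_0\|<1$, and $a\in S$ with
$T_0a=T_0u_*$ and $\|a\|>k$. Put
\[
 T=T_0+\eps I,\qquad
 T_jv=Tv+\eps\,\frac{\ip{h_j}v}{\|h_j\|^2}\,(a-u_*)\quad(j\ge1).
\]
For small $\eps>0$, the operator $T$ is invertible and all $T_j$ lie in $\cV$.
By (iii), there is $n\ge k$ with $\Lambda_n(G_0T,a)\{\|u\|>k\}>1-1/k$. Since
$T(a-u_*)=\eps(a-u_*)$, we have for every $u$
\[
 T_j(u-u_*-h_j)\longrightarrow T(u-u_*)-\eps(a-u_*)=T(u-a)\quad\text{weakly}.
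\]
Applying $G_0$ and then Lemma~\ref{lem:cont}, with $n$ fixed, shows that
$(T_j,u_*+h_j)\in\cO(\{\|u\|>k\},k)$ for large $j$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Gaussian and Besov priors}

Let $1\le p<\infty$, and let $\lambda_k>0$ with $\sum\lambda_k^2<\infty$. We
consider the law $\mu$ of
\begin{equation}\label{eq:besov}
 u=\sum_k\lambda_kx_k\varphi_k,\qquad
 x_k\text{ independent with density proportional to }e^{-|x|^p}.
\end{equation}
It has full support. The case $p=2$ covers all nondegenerate centred Gaussian
priors. Write $u_0=\sum\lambda_kh_k\varphi_k$.

\begin{theorem}\label{thm:besov}
\textup{(a)} If $\sum|h_k|^{\min(p,2)}<\infty$, then $\mu$ is consistent at
$(G,u_0)$ for every bounded injective linear $G$.

\textup{(b)} Otherwise the posterior wanders at $(G_0U,u_0)$ for generic
$U\in\cU$.
\end{theorem}

For a Gaussian prior, the condition in (a) defines the Cameron--Martin space.
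For the $B^s_{pp}$ prior of \cite{LSS} with $p\le2$ and $s>d/p$, it says that
$u_0\in B^s_{pp}$. Part (a) will follow from a moment bound that does not
involve $G$ or $n$.

\begin{proposition}\label{prop:moment}
Under the condition in \textup{(a)}, for every $q\ge1$,
\[
 \sup_{G,\,n,\,k}\ \int|x_k|^q\,d\Lambda_n(G,u_0)<\infty ,
\]
where $x_k=\ip u{\varphi_k}/\lambda_k$ and $G$ ranges over all bounded linear
operators.
\end{proposition}

\begin{proof}
We absorb $\sqrt n$ into $G$. By Lemma~\ref{lem:cont} and Fatou's lemma, we may
assume that $G=GP_N$ for some $N$. The coordinates beyond $N$ then keep their
prior law. The others are observed through
$y=\sum_{i\le N}h_iw_i+\eta$ in a Euclidean space, where
$w_i=\lambda_iG\varphi_i$. Fix $k\le N$, let $\sum'$ denote summation over
$i\le N$ with $i\ne k$, and put
\[
 \Psi(v)=-\log\int\exp\Big(-\tfrac12\big\|v-{\textstyle\sum'}x_iw_i\big\|^2
 -{\textstyle\sum'}|x_i|^p\Big)\,dx,\qquad
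 \Delta(v)=\Psi(v)-\inf_{t\in\R}\Psi(v+tw_k).
\]
The function $\Psi$ is smooth, even and bounded below. It is convex, because
marginals of log-concave functions are log-concave \cite{Pre}. Its Hessian is
the identity minus a covariance matrix, so $\nabla^2\Psi\le I$. Put
$a=\sum'h_iw_i$ and $K=\Delta(\eta+a)$.

\emph{Step 1: reduction to $K$.} The posterior density of $x_k$ is proportional
to $\exp(-|t|^p-\psi(t))$, where $\psi(t)=\Psi(\eta+a+(h_k-t)w_k)$ is convex
and $\psi\ge\psi(h_k)-K$. For $t\ge t_0:=1+|h_k|+2K$, convexity gives
$\psi'(t)\ge-K/(t-h_k)\ge-1/2$. So $|t|^p+\psi(t)$ has derivative at least
$1/2$ there. The same argument applies for $t\le-t_0$. Hence the posterior
probability of $\{|x_k|>t_0+s\}$ is at most $e^{-s/2}$, and it is enough to
bound the moments of $K$.

\emph{Step 2: the case $h=0$.} Let
$D_\pm=\{v:\pm\ip{\nabla\Psi(v)}{w_k}\ge0\}$. These sets cover the space and
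$D_-=-D_+$, so each has standard Gaussian measure at least $1/2$. Let
$v'\in D_\pm$ and $\pm t\ge0$. Convexity and the bound on the Hessian give
\[
 \Psi(v+tw_k)\ \ge\ \Psi(v')+\ip{\nabla\Psi(v')}{v-v'}
 \ \ge\ \Psi(v)-\tfrac12\|v-v'\|^2 .
\]
Thus $\Delta(v)\le\frac12\max_\pm\dist(v,D_\pm)^2$. By the Gaussian
isoperimetric inequality \cite{Bor}, a set $D$ of measure at least $1/2$
satisfies $\PP(\dist(\eta,D)>r)\le\frac12e^{-r^2/2}$. Therefore
\begin{equation}\label{eq:wilks}
 \PP(\Delta(\eta)>s)\le e^{-s}\qquad(s>0).
\end{equation}
With Step 1, this proves the proposition for $h=0$.

\emph{Step 3: general $h$.} The function $\Psi-\Delta$ is convex, being a
partial infimum of a convex function, and $\Delta\ge0$. Hence
\[
 K\le\Delta(\eta+a)+\Delta(\eta-a)\le2\Delta(\eta)+\Gamma,\qquad
 \Gamma=\Psi(\eta+a)+\Psi(\eta-a)-2\Psi(\eta).
\]
Let $\pi_\eta$ be the probability measure whose density is proportional to the
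integrand in $\Psi(\eta)$. Substitute $x_i\pm h_i$ for $x_i$ in
$\Psi(\eta\pm a)$ and use Jensen's inequality. This gives
\[
 \Gamma\le{\textstyle\sum'}\int
 \big(|x_i+h_i|^p+|x_i-h_i|^p-2|x_i|^p\big)\,\pi_\eta(dx).
\]
If $p\le2$, the integrand is at most $2|h_i|^p$, as in the decentering bound of
\cite{ADH}. So $\Gamma\le2\sum|h_i|^p$. If $p>2$, the integrand is at most
$c_p(h_i^2|x_i|^{p-2}+|h_i|^p)$. Now $\pi_\eta$ is the posterior for the true
solution $0$ and the operator with $w_k$ replaced by $0$. By Step 2, the random
variables $\int|x_i|^{p-2}d\pi_\eta$ are bounded in $L^q$, uniformly in $i$,
$k$ and $G$. Minkowski's inequality gives
$\|\Gamma\|_{L^q}\le c_{p,q}\sum(h_i^2+|h_i|^p)<\infty$. In both cases
\eqref{eq:wilks} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:besov}]
(a) Choose $\omega_k\to\infty$ with $\sum\omega_k\lambda_k^2<\infty$. The
function $\sum\omega_k\ip u{\varphi_k}^2$ has compact sublevel sets, and its
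$\Lambda_n(G,u_0)$-integrals are bounded by Proposition~\ref{prop:moment}. So
these measures are tight, and Lemma~\ref{lem:test}(c) applies.

(b) We first compute some limits. Let $\rho_j$ be the density of $P_ju$ under
$\mu$. It is continuous and positive, and it decays exponentially. Suppose that
$A=AP_j$ is linear and that its kernel in $P_j\cH_1$ is a line $\R e$. Write
$P_ju=P_ju_0+te+n^{-1/2}v$ with $v\perp e$. Under $\mu^{\sqrt n(A-Au_0)}$, the
pair $(t,v)$ has density proportional to
\[
 \rho_j(P_ju_0+te+n^{-1/2}v)\exp\big(\eta(Av)-\tfrac12\|Av\|^2\big).
\]
By dominated convergence, $Au_0$ is regular. Under its limit,
\begin{equation}\label{eq:line}
 P_ju=P_ju_0+te,\qquad
 t\text{ has density proportional to }\rho_j(P_ju_0+te),
\end{equation}
and the remaining coordinates are independent of $t$ and keep their prior law.

Fix a cylinder $B=\{P_mu\in D\}$, an integer $k$ and a nonempty open set
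$\cV\subset\cB$. We need $T\in\cV$ with $(T,u_0)\in\cO(B,k)$. Take $b$ with
$P_mu_0+b\in D$, and take $T_0\in\cV$ and $f$ as in \eqref{eq:T0} and
\eqref{eq:f}. The sums below run over $N+1<i\le j$.

Let $p\ge2$, so that $s_j=\sum h_i^2\to\infty$. By \eqref{eq:line} with $e=f$,
the limit $\nu$ for $A=G_0T_0$ satisfies $\nu(B)>0$. For
$g_j=-s_j^{-1}\sum h_i\lambda_i^{-1}\varphi_i$ we have
\[
 \ip{g_j}{u-u_0}=1-s_j^{-1}\sum h_ix_i\longrightarrow1\quad\text{in }L^2(\nu).
\]
Lemma~\ref{lem:decoy} now gives the required $T$.

Let $p<2$, so that $s_j=\sum|h_i|^p\to\infty$. Put $Q=P_j-P_{N+1}$ and
\[
 Tu=T_0u+\eps\big(Qu+R^{-1}\ip u{\varphi_{N+1}}\,Qu_0\big).
\]
The two terms have orthogonal ranges, so the kernel of $T$ in $P_j\cH_1$ is
spanned by $e=f-Qu_0$. Under the limit \eqref{eq:line} for $A=G_0T$, we have
$P_mu=P_mu_0+tb$, and $t$ has density proportional to
\[
 \rho_{N+1}(P_{N+1}u_0+tf)\,\exp\big(-s_j|1-t|^p\big).
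\]
This law does not depend on $\eps$, and it concentrates at $t=1$ as
$j\to\infty$. Fix $j$ so that the limit gives $B$ mass greater than $1-1/k$,
and then $\eps>0$ so small that $T\in\cV$. Lemma~\ref{lem:two}(b) with $F=0$
shows that $(T,u_0)\in\cO(B,k)$.
\end{proof}

\subsection{Sobolev, H\"older and bounded variation classes}

\begin{corollary}\label{cor:spaces}
Let $\cH_1=L^2(\mathbb T^d)$ and $\gamma\ge0$. A universal prior on $H^\gamma$,
or on $C^\gamma$, exists if and only if $\gamma>d/2$. There is no universal
prior on $BV\cap L^2$ in any dimension. A universal sequence of priors on
$H^\gamma$ exists if and only if $\gamma>0$.
\end{corollary}

\begin{proof}
Suppose that $S\subset\ran C^{1/2}$. By the closed graph theorem,
$\ip gh^2\le c\|h\|_S^2\ip{Cg}g$ for all $h\in S$ and $g\in\cH_1$. Taking $g=h$
gives $\sum\|e_k\|_S^{-2}\le c\operatorname{tr}C<\infty$ for every orthonormal
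sequence $\{e_k\}$ lying in $S$. For $H^\gamma$ and $C^\gamma$, the
trigonometric system shows that $\gamma>d/2$. For $BV\cap L^2$, there are at
least $2^j$ Haar functions of generation $j$, each of norm $O(2^{j/2})$, so the
sum diverges.

Conversely, if $\gamma>s>d/2$, then $H^\gamma$ and $C^\gamma$ lie in
$\ran C^{1/2}$ for the trace class operator $C=(I-\Delta)^{-s}$. Now apply
Theorems~\ref{thm:fixed} and \ref{thm:noise}.
\end{proof}

\subsection{Inversion of local averages}\label{sec:averages}

The threshold $d/2$ already appears for a simple family of measurements. Let
$Q_1,Q_2,\dots$ be the dyadic cubes of $\mathbb T^d$. For $w\in\ell^2$ define
\[
 G_w:L^2(\mathbb T^d)\to\ell^2,\qquad G_wu=\Big(w_i\int_{Q_i}u\Big)_{i\ge1}.
\]
Each local average is thus observed with its own precision. If no $w_i$
vanishes, which is a generic condition, then $G_w$ is injective.

\begin{theorem}
Let $\gamma\ge0$. A prior that is consistent at $(G_w,u_0)$ for all
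$u_0\in H^\gamma$ and all nowhere vanishing $w\in\ell^2$ exists if and only if
$\gamma>d/2$.
\end{theorem}

\begin{proof}
Sufficiency is contained in Corollary~\ref{cor:spaces}. Let $\gamma\le d/2$. As
before, we may assume that $\mu$ has full support. We show that the open sets
$\cO(\{\|u\|>k\},k)$, defined as in \eqref{eq:O}, are dense in
$\ell^2\times H^\gamma$.

Start from a finitely supported $w$ and any $u_*\in H^\gamma$. Put $A=G_w$,
take a unit vector $f\in\ker A$, and let $B=\{\ip fu>k\}$. As in the proof of
Theorem~\ref{thm:fixed}, there is $\bar u$ near $u_*$ such that $A\bar u$ is
regular and its limit satisfies $\nu(B)>0$. Take $a\in B$ in the support of
$\nu$. By Lemma~\ref{lem:test}(b), the map $F(u)=M(u-a)$ satisfies
\begin{equation}\label{eq:avg}
 \Lambda(\nu,F)(B)>1-1/k
\end{equation}
for some large $M$.

Let $[u]_j(x)$ be the average of $u$ over the dyadic cube of generation $j$
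containing $x$, and let $u(x)$ be the limit of these averages, which exists for
almost every $x$. Choose $x_1,x_2,\dots$ independently and uniformly. By
Fubini's theorem and the strong law of large numbers, almost every such
sequence has the following properties. The points are distinct. The limits
$u(x_i)$ exist for $u=a$, for $u=\bar u$ and for $\nu$-a.e.\ $u$. The maps
$MN^{-1/2}((u-a)(x_i))_{i\le N}$ converge to $F$ in the sense of
Lemma~\ref{lem:cont}. Fix such a sequence. Using that lemma twice, we find $N$
such that \eqref{eq:avg} holds for
\[
 F_j(u)=MN^{-1/2}\big([u-a]_j(x_i)\big)_{i\le N}
\]
for all large $j$.

Since $\gamma\le d/2$, no nonzero distribution supported on
$\{x_1,\dots,x_N\}$ belongs to $H^{-\gamma}$. So the smooth functions that
vanish near these points are dense in $H^\gamma$, and $A$ maps them onto
$\ran A$. Subtracting such functions from cutoff functions, we obtain
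$\chi_1,\dots,\chi_N\in\ker A$, arbitrarily small in $H^\gamma$, with
$\chi_i=1$ near $x_i$ and $\chi_i=0$ near the other points. Put
\[
 u_0=\bar u+\sum_{i\le N}[a-\bar u]_j(x_i)\,\chi_i .
\]
The coefficients are bounded in $j$, so $u_0$ is as close to $\bar u$ as we
wish. Also $Au_0=A\bar u$. For large $j$ we have $[u_0]_j(x_i)=[a]_j(x_i)$, and
$w$ vanishes on the $N$ cubes involved. Thus $F_j(u)=G_{w'}(u-u_0)$ for some
$w'$ whose support is finite and disjoint from that of $w$. By
Lemma~\ref{lem:two}(b), the pair $(w+n^{-1/2}w',u_0)$ lies in
$\cO(\{\|u\|>k\},k)$ for large $n$.
\end{proof}

\subsection{Deconvolution on the line}\label{sec:deconv}

On $\R$ the Sobolev embeddings are not compact, and the convolution operators
$G_\kappa u=\kappa*u$ are enough to defeat every sequence of priors.

\begin{theorem}
Let $\cH_1=\cH_2=L^2(\R)$ and $\gamma\ge0$. For every sequence $\{\mu_n\}$
there are $u_0\in H^\gamma(\R)$ and $\kappa\in L^1(\R)$, with
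$\hat\kappa\ne0$ almost everywhere, such that consistency fails at
$(G_\kappa,u_0)$.
\end{theorem}

\begin{proof}
Suppose that consistency holds at all such pairs. The kernels for which the
zeros of $\hat\kappa$ in $[-k,k]$ have measure less than $1/k$ form an open set
in $L^1$. This set contains all nonzero kernels of compact support, so the
condition on $\hat\kappa$ is generic. We therefore reach a contradiction if the
open sets $\cO(\{\|u\|>k\},k)$ are dense in $L^1\times H^\gamma$.

Start from $\kappa$ with $\hat\kappa\in C_c^\infty$ and any $u_*\in H^\gamma$.
Choose $f\in H^\gamma$ with $\hat f\hat\kappa=0$ such that $a=u_*+f$ satisfies
$\|a\|>k$. Let $K$ be convolution with the standard normal density, and
$\tau_s$ translation by $s$. Put
\[
 G_j=G_\kappa+\eps\sum_{l=1}^M\tau_{lj}K,\qquad
 h_j=\frac1M\sum_{|l|<M}\tau_{lj}f .
\]
Translates with different $l$ become orthogonal as $j\to\infty$. In particular
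$\|h_j\|_{H^\gamma}^2\to(2M-1)M^{-2}\|f\|_{H^\gamma}^2$. Take $M$ large and
then $\eps M$ small. For large $j$, the kernel of $G_j$ is close to $\kappa$ in
$L^1$, and $u_*+h_j$ is close to $u_*$ in $H^\gamma$. Expanding gives
\[
 G_j(u-u_*-h_j)=G_\kappa(u-a)+\eps\sum_{l=1}^M\tau_{lj}K(u-a)
 -\eps\sum_{l\notin[1,M]}c_l\,\tau_{lj}Kf ,
\]
with finitely many nonzero constants $c_l$ that do not depend on $j$. Note that
$Kf\perp\ran G_\kappa$. So the inner product of the values at $u$ and $v$
converges to $\ip{G_{\kappa'}(u-a)}{G_{\kappa'}(v-a)}+c$. Here $c\ge0$ is a
constant, and $\kappa'$ is the Schwartz function with
\[
 \hat\kappa'(\xi)=\big(|\hat\kappa(\xi)|^2+\eps^2Me^{-\xi^2}\big)^{1/2}>0 .
\]
The constant $c$ amounts to adding a fixed vector orthogonal to all the values,
which cancels from the posterior. Lemma~\ref{lem:cont} thus gives
$\Lambda_n(G_j,u_*+h_j)\to\Lambda_n(G_{\kappa'},a)$ on every Borel set, for
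each $n$. By consistency at $(G_{\kappa'},a)$, we can fix $n\ge k$ for which
the limit gives $\{\|u\|>k\}$ mass greater than $1-1/k$. It remains to take $j$
large.
\end{proof}

\subsection{Semilinear operators}\label{sec:semilinear}

As in \cite{Mad}, we compose a linear operator with a homeomorphism of $\cH_1$.
Call a map $N:\cH_1\to\cH_1$ \emph{elementary} if it is $C^1$, bounded with
bounded derivative, and satisfies $N=P_j\circ N\circ P_j$ for some $j$.
Complete the elementary maps in the norm $\sup\|N\|+\sup\|DN\|$, and let
$\mathcal N$ be the open ball of any radius less than one around $0$. We
consider
\begin{equation}\label{eq:semi}
 G(u)=G_0U\big(u+N(u)\big),\qquad U\in\cU,\ N\in\mathcal N .
\end{equation}
These maps are injective and Lipschitz. The second row of the table in the
introduction is therefore given by Theorem~\ref{thm:noise}. The next theorem
completes the first row.

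\begin{theorem}
Let $S$ be any smoothness class. No prior $\mu$ is consistent at $(G,u_0)$ for
all $G$ of the form \eqref{eq:semi} and all $u_0\in S$. For the priors
\eqref{eq:besov} and any given $u_0\in\cH_1$, including $u_0=0$, consistency
fails for generic $(U,N)$.
\end{theorem}

\begin{proof}
We may assume that $\mu$ has full support. As in Subsection~\ref{sec:rot}, the
sets $\cO(\{\|u\|>k\},k)$ are open in $\cB\times\mathcal N\times S$, and we
must show that they are dense.

Start from $u_*\in S$, an elementary $N_0=P_j\circ N_0\circ P_j$ in
$\mathcal N$, and $T_0=T'P_j$, where $T'$ is invertible on $P_j\cH_1$ and
$\|T'\|<1$. The map $A=G_0T_0(I+N_0)$ is $P_j$ followed by a homeomorphism onto
$E=G_0P_j\cH_1$. By Lemma~\ref{lem:two}(a), there is $u_0\in S$ near $u_*$ such
that $A(u_0)$ is regular, with a limit $\nu$ that charges
$\{\ip u{\varphi_{j+1}}>k+1\}$. Moving $u_0$ slightly along $S\cap\ker P_j$, we
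arrange that $\nu\{u_0\}=0$. For the priors \eqref{eq:besov} no move is needed.
Indeed, by Lemma~\ref{lem:test}(b), every $A(u_0)$ is then regular, and its
limit fixes $P_ju=P_ju_0$ and leaves the other coordinates with their prior
law.

Let $B=\{\ip u{\varphi_{j+1}}>k\}$, and let $w\in\ran G_0\cap E^\perp$ be a
unit vector. Take a smooth $\theta:\R\to[0,1]$ equal to $1$ on $(-\infty,k]$
and to $0$ on $[k+1,\infty)$, and put
\[
 \psi(u)=\theta\big(\ip u{\varphi_{j+1}}\big)
 \big(1-e^{-l\|P_l(u-u_0)\|^2}\big).
\]
Then $\psi(u_0)=0$, and the second factor tends to one $\nu$-a.e.\ as
$l\to\infty$. By Lemmas~\ref{lem:test}(b) and \ref{lem:cont}, we can fix $M$
and then $l$ so that $\Lambda(\nu,M\psi w)(B)>1-1/k$. For $r>j$ put
\[
 N=N_0+\eps\psi\,\varphi_r,\qquad
 T_nv=T_0v+\frac{M}{\eps\sqrt n}\,\ip v{\varphi_r}\,G_0^{-1}w .
\]
For small $\eps>0$, the map $N$ is close to $N_0$, uniformly in $r$. The map
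$G=G_0T_n(I+N)$ satisfies
\[
 \sqrt n\,\big(G(u)-G(u_0)\big)=\sqrt n\,\big(A(u)-A(u_0)\big)
 +M\big(\psi(u)+\eps^{-1}\ip{u-u_0}{\varphi_r}\big)w .
\]
The last term tends to $M\psi(u)w$ as $r\to\infty$. Fix $r$ large by
Lemma~\ref{lem:cont}. Lemma~\ref{lem:two}(b) then shows that $(T_n,N,u_0)$ lies
in $\cO(\{\|u\|>k\},k)$ for large $n$.
\end{proof}

\appendix
\section{Proofs of the three lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:cont}]
Write $F_\infty=F$ and $D_R=\{u:\sup_{j\le\infty}\|F_j(u)\|\le R\}$. Then
$\nu(D_R)\to1$ as $R\to\infty$. Let $v_1,v_2,\dots$ be independent samples from
$\nu$, independent of the noise, and put
\[
 I_j(B)=\int_BL_{F_j}\,d\nu,\qquad
 I_j^M(B)=\frac1M\sum_{i=1}^M1_B(v_i)L_{F_j}(v_i).
\]
We have $\E L_{F_j}(u)=1$ everywhere and $\E L_{F_j}(u)^2\le e^{R^2}$ on $D_R$.
Hence, for all $j\le\infty$,
\[
 \E|I_j(B)-I_j^M(B)|\le2\big(1-\nu(D_R)\big)+M^{-1/2}e^{R^2/2}.
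\]
For fixed $M$ and almost every sample, the Gaussian vectors
$(\eta(F_j(v_i)))_{i\le M}$ converge in law, because their covariances
converge. So $(I_j^M(B),I_j^M(\cH_1))$ converges in law as $j\to\infty$. By the
uniform bound, $(I_j(B),I_j(\cH_1))$ converges in law to
$(I_\infty(B),I_\infty(\cH_1))$. The ratios lie in $[0,1]$ and
$I_\infty(\cH_1)>0$ almost surely, so their expectations converge.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Put $L=L_{\sqrt nF}$. Jensen's inequality on $\{\|F\|\le\eps_n\}$ gives
$\int L\,d\mu_n\ge\exp(Z_n-\frac32n\eps_n^2)$, where $Z_n$ is centred with
variance at most $n\eps_n^2$. So $\int L\,d\mu_n\ge e^{-2n\eps_n^2}$ with
probability tending to one. Since $\E\int_BL\,d\mu_n=\mu_n(B)$, this proves
(a).

For (b), let $\|w\|=1$. The event $\Omega_n=\{|\eta(w)|\le\delta\sqrt n/2\}$
has probability tending to one. If $|\ip{F(u)}w|>\delta$, the Cameron--Martin
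formula gives
\[
 \E\big[L(u)1_{\Omega_n}\big]
 =\PP\big(|\eta(w)+\sqrt n\ip{F(u)}w|\le\delta\sqrt n/2\big)
 \le e^{-n\delta^2/8}.
\]
This is $o(e^{-2n\eps_n^2})$, and (b) follows. For (c), apply (b) along an
orthonormal basis. Every weak limit point of $\{\Lambda_n\}$ is then carried by
$\{F=0\}=\{u_0\}$. For the last assertion, let $\eps_n\to0$ slowly enough.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
(a) We use Doob's martingale argument \cite{Doob}. Let $u$ have law $\mu$, let
$\pi$ be the law of $A(u)$, and let $\mu_z$ be the conditional law of $u$ given
$A(u)=z$. Take an independent Brownian motion $W$ in $E$ and put
$Y_t=tA(u)+W_t$. The conditional law of $u$ given $(Y_t)_{t\le n}$ is
$\nu_n^{A(u)}$, where
\[
 \nu_n^z(dv)\ \propto\
 \exp\big(\ip{A(v)-z}{W_n}-\tfrac n2\|A(v)-z\|^2\big)\,\mu(dv).
\]
Up to null sets, the whole path $Y$ generates the same $\sigma$-field as
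$(A(u),W)$. Apply the martingale convergence theorem to a countable family of
bounded continuous functions that determines weak convergence. It gives
$\nu_n^{A(u)}\to\mu_{A(u)}$ almost surely. For fixed $z$, the measure $\nu_n^z$
has the same law as $\mu^{\sqrt n(A-z)}$. By Fubini's theorem, $\pi$-a.e.\ $z$
is regular with limit $\mu_z$. Finally, for every open $V\ni z_*$ we have
$\int_V\mu_z(B)\,\pi(dz)=\mu(B\cap A^{-1}(V))>0$.

(b) By orthogonality, $L_{\sqrt n(A-z)+F}=L_{\sqrt n(A-z)}L_F$, and the two
factors are independent. Since $F$ has finite dimensional range, $L_F$ is a
bounded, continuous and positive function of $u$. Reweighting by such a
function preserves weak convergence. So $\mu^{\sqrt n(A-z)+F}\to\nu^F$ weakly,
in probability. The portmanteau theorem and Fatou's lemma give the claim.
\end{proof}

\end{document}
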